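# Off-Policy Evaluation of Bandit Algorithms by Pooling Propensities across Batches without Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy evaluation (OPE) from bandit data currently forces a choice. Estimators that divide by the propensity of each batch can be made asymptotically normal under non-convergent policies, but their variance can be large. Estimators that divide by the average propensity are efficient, but their theory requires that average to stabilize. This paper shows how to pool propensities without any convergence. Split the sample into $J$ windows, with $J\to\infty$ arbitrarily slowly, and assume overlap only for the average policy of each window. We construct an estimator that is asymptotically normal after studentization under every such adaptive algorithm. With a consistent regression, its standard error is asymptotically at most the harmonic mean of the efficient standard errors of the window averages. It is therefore never less precise than the stabilized doubly robust estimator, can be more precise by an arbitrary factor, and is efficient when the window averages agree. We also prove a converse: for fixed $J$, no interval that is valid for all algorithms has this guarantee.

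## 1 Introduction

Contextual bandit algorithms produce logs that are later used to assess other policies. This task is called *off-policy evaluation* (OPE). Because the algorithm learns as it runs, the samples are dependent and the assignment probabilities need not converge. Kato and Kaneko (2020) proposed an asymptotically normal estimator for a policy that is updated in a fixed number of large batches. It averages one augmented inverse probability weighting (AIPW) estimate per batch.

Later studies fall mainly into two groups. (a) *Stabilized* estimators weight each score by its inverse conditional standard deviation. The contextual adaptive doubly robust (CADR) estimator of Bibaut et al. (2021) is the standard example. These estimators need no convergence, but a small propensity inflates the variance of a batch even if neighboring batches choose that action often. (b) *Pooled* estimators divide by the average propensity (Kato, 2021; Li and Owen, 2023; Zhang and van der Laan, 2025). They are efficient, but their theory assumes that this average has a non-random limit.

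This paper obtains the validity of the first group while pooling over any prescribed $o(T)$ of the $T$ periods. Compared with the theorem of Kato and Kaneko, our result has three advantages: (i) the number and sizes of the batches are arbitrary, and normality requires no convergence of the policy, the variance, or the regression; (ii) overlap is required only on average over long windows, so every batch may use a deterministic policy; (iii) the standard error is governed by the window averages of the propensities.

We make three contributions. First, we construct an estimator from a moving average of past policies and prove its asymptotic normality (Theorem 1). Second, we bound its standard error along every realized sequence of policies, which shows that it dominates CADR to first order (Theorem 2). Third, we prove that the guarantee cannot be improved for a fixed number of batches and cannot be extended to windows of length proportional to $T$ (Theorem 3 and Corollary 2).

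## 2 Problem Setting

### 2.1 Data-Generating Process

In period $t=1,\dots,T$ we observe a covariate $X_t$, an action $A_t\in\{1,\dots,K\}$, and a reward $Y_t$. Let $\Omega_{t-1}$ be the history before period $t$, including any internal randomness of the algorithm. Conditionally on $\Omega_{t-1}$,

$$(X_t,A_t,Y_t)\sim p(x)\,\pi_t(a\mid x)\,p(y\mid a,x),$$

where the behavior policy $\pi_t$ is determined by $\Omega_{t-1}$. We call the pair $p(x),\,p(y\mid a,x)$ the *environment*. The log records each $\pi_t$ as a function of $(a,x)$. The analyst does not know the rule that produced these functions.

### 2.2 Off-Policy Evaluation

Let $f^*(a,x)$ and $v^*(a,x)$ be the conditional mean and variance of the reward. Given an evaluation policy $e(a\mid x)$, put $m_f(x)=\sum_a e(a\mid x)f(a,x)$. The target is $\theta_0=\mathbb E[m_{f^*}(X)]$.

Let $T=JL$, and split the periods into consecutive *windows* $B_0,\dots,B_{J-1}$ of length $L$. The analyst chooses $J$, and the windows need not align with the batches. Put

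$$\bar\pi_j=\frac1L\sum_{t\in B_j}\pi_t,\qquad \bar\pi=\frac1T\sum_{t=1}^T\pi_t .$$

Let $\hat f$ be any estimator of $f^*$ fitted on $B_0$.

**Assumption 1.** For a constant $\kappa\ge1$, with probability tending to one, $e(a\mid x)\le\kappa\,\bar\pi_j(a\mid x)$ for all $j$, all $a$, and almost every $x$.

**Assumption 2.** For a constant $C$, we have $\mathbb E[Y^4\mid a,x]\le C$, $|\hat f|\le C$, and $\mathbb E[m_{v^*}(X)]\ge1/C$.

Only $K$, $\kappa$, and $C$ are fixed. The environment, the algorithm, and $e$ may change with $T$.

**Notations.** Write $Z_t=(A_t,X_t)$ and $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\Omega_{t-1}]$. For a possibly random function $g$, let $\langle g\rangle=\int\sum_a g(a,x)p(x)\,dx$ and $\|g\|^2=\langle g^2\mathbf 1[e>0]\rangle$. Operations on functions are pointwise, and a ratio with $e=0$ in its numerator is zero. The constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $K,\kappa,C$.

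**Remark 1 (Semiparametric Lower Bound).** With $S=\mathrm{Var}(m_{f^*}(X))$, define

$$V(\pi)=\langle e^2v^*/\pi\rangle+S. \tag{1}$$

This is the efficiency bound for i.i.d. samples from $\pi$. For several non-adaptive policies, the bound is $V(\bar\pi)$ (Kallus et al., 2021). Li and Simchi-Levi (2026) prove a version for adaptive designs in terms of the expected average policy.

### 2.3 Patterns of Probability Update

Our model covers sequential updates and batch updates at data-dependent times. Kato and Kaneko (2020) treat a fixed number $M$ of batches of sizes $r_\tau T$, with policies $\pi^{(\tau)}\ge e/\kappa$, bounded rewards, and a consistent regression. For batch weights converging to $w_\tau$, their sandwich formula gives the asymptotic variance $\sum_\tau w_\tau^2V(\pi^{(\tau)})/r_\tau$.

That result must be read as assuming that each $V(\pi^{(\tau)})$ has a non-random limit. To see this, take two equal batches with equal weights, fair $\pm1$ rewards, $\hat f=0$, and an evaluation policy that always chooses action 1. Give this action probability $1/2$ in the first batch. In the second, give it probability $3/4$ or $1/4$ according to the sign of the first estimate. The limit is $N_1+b(N_1)N_2$, where $N_1,N_2$ are independent standard normals and $b^2$ is $2/3$ or $2$ according to the sign of $N_1$. Its third moment is nonzero. This phenomenon is known from Zhang et al. (2020) and Hadad et al. (2021).

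We therefore allow a random standard error, and compare it with

$$\sigma_{[J]}=\Big(\frac1J\sum_{j=0}^{J-1}V(\bar\pi_j)^{-1/2}\Big)^{-1}. \tag{2}$$

At one extreme, $\sigma_{[T]}/\sqrt T$ is the first-order standard error of CADR with consistent nuisance estimators. At the other, $\sigma_{[1]}^2=V(\bar\pi)$ is the pooled bound. Since $V^{-1/2}$ is concave (Lemma 1 in Appendix A), merging windows can only decrease (2).

### 2.4 Related Work

Stabilization goes back to Luedtke and van der Laan (2016), and was developed for bandits by Zhang et al. (2020) and Hadad et al. (2021). The closest result is that of Bibaut et al. (2021). Their variance estimator needs an entropy bound on the behavior policies and a convergent regression. We need neither, but they allow exploration to decay with time, which we do not. Zhan et al. (2021) use covariate-dependent weights and prove normality for discrete covariates under a stability condition. Leiner et al. (2026) treat more general estimands and leave efficiency open.

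Among pooled estimators, the closest is that of Zhang and van der Laan (2025). It needs overlap only for $\bar\pi$, but assumes entropy bounds and convergence of $\bar\pi$ to a fixed policy. Shen et al. (2026) obtain efficiency under a target-specific stability condition. Under their assumptions, pooled estimators can be more precise than ours, for example with a few predetermined batches. Section 5 shows that such a gain must cost either validity or precision under other algorithms. Chen and Andrews (2023) study optimal inference conditional on the design, whereas our converse concerns unconditional coverage.

We borrow several ideas. Deshpande et al. (2018) choose predictable weights online to cancel bias. Telescoping a constant-step recursion to obtain a guarantee for arbitrary sequences is the device of Gibbs and Candès (2021) and Angelopoulos et al. (2025). Window benchmarks appear in constrained online learning (Liakopoulos et al., 2019). The converse uses the conditional error principle (Müller and Schäfer, 2001) and the method of Blyth (1951).

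## 3 OPE by Pooling across Batches

### 3.1 Strategy for OPE

Dividing by $\bar\pi_j$ destroys the martingale structure, because later policies in a window depend on its earlier rewards. We divide instead by a moving average $q_j$ of earlier policies, and multiply the scores by a stabilizing weight $c_j$.

The function $q_j$ need not predict $\bar\pi_j$, so individual scores are biased. Their total bias is determined by the function

$$d=\sum_j c_j\,(1-\bar\pi_j/q_j).$$

The main observation is that $d$ nearly telescopes if the step size of the moving average is proportional to $c_j$. It is then small for *every* sequence of policies, and a vanishing fraction of the sample suffices to cancel it exactly. With the same step size, $\log V(q_j)$ also telescopes, which yields the bound on the standard error.

### 3.2 Estimator for OPE

Put $\epsilon=J^{-1/4}$, $k=\lceil\sqrt\epsilon J\rceil$, and $n=J-1-k$. Windows $1,\dots,n$ supply the scores, and the last $k$ windows supply the bias correction.

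In every window, define bounded substitutes for the importance weights by

$$\omega_t=\min\Big\{\log J,\ \frac1{\pi_t}\Big(Le-\sum_{i\in B_j,\ i<t}\pi_i\omega_i\Big)\Big\},\qquad t\in B_j, \tag{3}$$

with $\omega_t=0$ where $\pi_t=0$. Start from $q_1\equiv1+\epsilon$ and $s_1=\hat\nu_0=1$. For $j=1,\dots,n$, put $c_j=s_j^{-1/2}$ and

$$\psi_t=\frac{e(Z_t)}{q_j(Z_t)}\{Y_t-\hat f(Z_t)\}+m_{\hat f}(X_t),\qquad t\in B_j, \tag{4}$$

$$q_{j+1}=q_j+\epsilon^2c_j(\bar\pi_j+\epsilon-q_j),\qquad s_{j+1}=s_j+\epsilon(\hat\nu_{j-1}-s_j). \tag{5}$$

The variance estimate $\hat\nu_j$ uses the next window to center each score:

$$\hat\nu_j=\epsilon+\frac1L\sum_{t\in B_j}(\psi_t-\hat\mu_t)^2,\qquad
\hat\mu_t=\frac1L\sum_{i\in B_{j+1}}\Big[\frac{\omega_i(Z_i)\pi_t(Z_i)}{q_j(Z_i)}\{Y_i-\hat f(Z_i)\}+m_{\hat f}(X_i)\Big]. \tag{6}$$

Because of the lag in (5), both $q_j$ and $c_j$ are known when $B_j$ begins. Finally, let $d=\sum_{j=1}^nc_j(1-\bar\pi_j/q_j)$ and

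$$\widehat R=\frac{\displaystyle\sum_{j=1}^nc_j\sum_{t\in B_j}\psi_t+\frac1k\sum_{j>n}\sum_{t\in B_j}d(Z_t)\omega_t(Z_t)\{Y_t-\hat f(Z_t)\}}{L\sum_{j=1}^nc_j},\qquad
\hat\sigma=\frac n{\sum_{j=1}^nc_j}. \tag{7}$$

We call $\widehat R$ the *moving-average AIPW* (MA-AIPW) estimator. It uses neither $\kappa$ nor $C$.

### 3.3 Asymptotic Properties

**Theorem 1 (Asymptotic Distribution of the MA-AIPW Estimator).** Suppose that $J\to\infty$ and $J\le T^{1/4}$. Under Assumptions 1 and 2,

$$\frac{\sqrt T(\widehat R-\theta_0)}{\hat\sigma}\xrightarrow{\mathrm d}\mathcal N(0,1).$$

**Theorem 2 (Standard Error of the MA-AIPW Estimator).** Under the same conditions, with $\Delta=J^{-1/8}+\|\hat f-f^*\|$,

$$\sigma_{[1]}-O_p(\Delta)\ \le\ \hat\sigma\ \le\ \sigma_{[J]}+O_p(\Delta).$$

The proofs are in Appendices B and C. Both theorems hold along arbitrary sequences of algorithms and environments, so they hold uniformly.

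**Corollary 1.** Suppose in addition that $\|\hat f-f^*\|\xrightarrow{\mathrm p}0$.

(a) If $e\le\kappa\pi_t$ in every period, then $\hat\sigma\le\sigma_{[T]}+o_p(1)$. The MA-AIPW interval is thus asymptotically no longer than the CADR interval, whatever the algorithm.

(b) If $J^{-1}\sum_j\langle|\bar\pi_j-\pi_\infty|\rangle\xrightarrow{\mathrm p}0$ for some policy $\pi_\infty$, which may be random, then $\hat\sigma^2-V(\bar\pi)\xrightarrow{\mathrm p}0$.

*Proof.* Part (a) follows from concavity of $V^{-1/2}$. In (b), the triangle inequality gives $J^{-1}\sum_j\langle|\bar\pi_j-\bar\pi|\rangle\xrightarrow{\mathrm p}0$. By Lemma 1, $\sigma_{[J]}-\sigma_{[1]}\xrightarrow{\mathrm p}0$. ∎

The condition in (b) holds if $\max_{t\le T}\mathbb E\langle|\sum_{i\le t}(\pi_i-\pi_\infty)|\rangle=o(L)$. Hence it holds for any algorithm whose running average policy converges, even to a random limit, provided that $J$ grows slowly enough.

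**Remark 2 (Number of Windows).** The restriction $J\le T^{1/4}$ loses nothing. If Assumption 1 holds with more windows, merge them into equal groups and discard $o(T)$ leftover periods. This preserves Assumption 1 and increases (2) by at most $o(1)$. The bound $\sigma_{[J]}$ is therefore attainable for every sequence $J\to\infty$.

### 3.4 Other Batch Weights

The variances of Kato and Kaneko can also be recovered. In their setting, compute $(\widehat R_\tau,\hat\sigma_\tau)$ separately in each batch. Fix $\beta_\tau>0$ with $\sum_\tau\beta_\tau^2=1$, and average the estimates with weights proportional to $\beta_\tau\sqrt{r_\tau}/\hat\sigma_\tau$. Step 4 of Appendix B applies to the concatenated martingales. It gives normality under every algorithm, with $\hat\sigma$ replaced by $(\sum_\tau\beta_\tau\sqrt{r_\tau}/\hat\sigma_\tau)^{-1}$.

If $V(\pi^{(\tau)})$ has a non-random limit $\sigma_\tau^2$, Theorem 2 gives $\hat\sigma_\tau\xrightarrow{\mathrm p}\sigma_\tau$. The choice $\beta_\tau\propto w_\tau\sigma_\tau/\sqrt{r_\tau}$ then gives their variance $\sum_\tau w_\tau^2\sigma_\tau^2/r_\tau$. Here $\beta$ is fixed in advance. Corollary 2(b) shows that the best weights in hindsight cannot always be matched.

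## 4 Deficient Support Problem

Assumption 1 lets the support of $\pi_t$ depend on the batch, the covariate, and the history. The following example shows how large the gain can be.

Let $K\ge2$, let $e$ be uniform, and let $f^*=\hat f=0$ and $v^*=1$. At each covariate value, every batch favors one action and gives each other action probability $\delta<1/K$. The batches have equal size. In each cycle of $K$ batches, every action is favored once, in an order that may depend on the covariate and the data. Let each window consist of whole cycles.

Then $\bar\pi_j\equiv1/K$, so $\hat\sigma^2\xrightarrow{\mathrm p}1$. In contrast, $V(\pi_t)\ge(K-1)/(K^2\delta)$ in every period. The variance of CADR is at least this large, and so is that of Kato and Kaneko for any batch weights. The gain is unbounded as $\delta\downarrow0$, and Theorems 1 and 2 still apply at $\delta=0$. The number of batches only has to diverge.

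## 5 Limits of Pooling

Consider any interval $[\hat\theta_T\pm H_T/\sqrt T]$ computed from the log $\{(\pi_t,X_t,A_t,Y_t)\}_{t\le T}$, possibly with independent randomization. Fix $e$ and $\alpha\in(0,1)$, and let $\zeta$ be the $1-\alpha/2$ standard normal quantile. Call the interval *honest* for a class of algorithms if the lower limit of its coverage is at least $1-\alpha$ along every sequence of algorithms in the class. This must hold for every sequence of environments with uniformly bounded rewards and $\langle ev^*\rangle$ bounded away from zero.

Fix one such environment $P$. Fix policies $\pi^{(1)},\dots,\pi^{(M)}\ge e/\kappa$ and times $0=t_0<\dots<t_M=T$ with $(t_\tau-t_{\tau-1})/T\to r_\tau>0$. For $m\le M$, let $\mathcal S_m$ be a non-random schedule of policies with two properties:

- Its average over each stage $(t_{\tau-1},t_\tau]$ converges to $\pi^{(\tau\wedge m)}$ in the norm $\langle|\cdot|\rangle$.
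- If $m\ge2$, it agrees with $\mathcal S_{m-1}$ up to time $t_{m-1}$.

The basic case uses $\pi^{(\tau\wedge m)}$ throughout stage $\tau$. Let $\mathcal C$ consist of $\mathcal S_1$ and all algorithms that, for some $m$, make one data-dependent, possibly randomized choice between $\mathcal S_{m-1}$ and $\mathcal S_m$ at time $t_{m-1}$. Put

$$\sigma_\tau=V(\pi^{(\tau)})^{1/2},\qquad \lambda_m=\sum_{\tau=1}^M r_\tau/\sigma_{\tau\wedge m}.$$

In the basic case, $\sigma_{[J]}\to1/\lambda_m$ under $\mathcal S_m$ whenever $J\to\infty$.

**Theorem 3 (No Uniform Improvement).** Suppose that an interval is honest for $\mathcal C$, and that $H_T\le\zeta/\lambda_m+o_p(1)$ under $(P,\mathcal S_m)$ for every $m$. Then $H_T\xrightarrow{\mathrm p}\zeta/\lambda_m$ under $(P,\mathcal S_m)$ for every $m$.

The proof is in Appendix D. Say that an interval *attains* a benchmark $\sigma$ if $H_T\le\zeta\sigma+o_p(1)$ along every sequence of algorithms considered.

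**Corollary 2.** Take two actions, uniform $e$, and fair $\pm1$ rewards. Consider the algorithms whose probabilities all lie in $[1/4,3/4]$. No honest interval attains any of the following:

(a) $\sigma_{[J]}$ for a fixed $J$;

(b) the efficient-weight value $\{\sum_\tau r_\tau/V(\pi^{(\tau)})\}^{-1/2}$ of Kato and Kaneko, even for two batches;

(c) $\sigma_{[J]}$ for all sequences $J\to\infty$ simultaneously.

*Proof.* In each case the interval would attain $\sigma_{[T]}$ on the schedules below and on their truncations $\mathcal S_m$. This follows from concavity in (a), from Jensen's inequality in (b), and from the choice $J=T$ in (c). Hence Theorem 3 applies.

For (a), alternate $(1/4,3/4)$ and $(3/4,1/4)$ over $2J$ equal batches. Then $H_T\xrightarrow{\mathrm p}\zeta\sqrt{4/3}$, although $\sigma_{[J]}=1$.

For (b), use $(1/2,1/2)$ and then $(1/4,3/4)$. The two variances differ, so Jensen's inequality is strict and the benchmark is less than $1/\lambda_2$.

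For (c), use the schedule in (a) for each fixed $J$. Choose increasing horizons $T_J$ such that $\mathbb P(H_{T_J}>1.1\zeta)\ge1/2$. Along these horizons, $J\to\infty$ and $\sigma_{[J]}=1$ is not attained. ∎

Thus $\sigma_{[J]}$ is attainable when $J\to\infty$ and unattainable when $J$ is fixed. By (c), some choice of window length is unavoidable.

## 6 Conclusion

Propensities can be pooled over any prescribed vanishing fraction of an adaptive experiment, with no convergence or complexity condition on the algorithm. The resulting interval has exact asymptotic coverage and, with a consistent regression, dominates the stabilized interval. The same guarantee is impossible for a fixed fraction of the experiment. These results are first-order. The tuning exponents were chosen to keep the proofs short, and the remainder rate is slow. We have not treated overlap that vanishes with $T$ or behavior policies that were not recorded.

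## A Preliminaries

**Proposition 1 (Martingale CLT; Hall and Heyde, 1980, Corollary 3.1 and the remarks following it).** If the conditional variances of a square-integrable martingale difference array sum to $1+o_p(1)$ and the conditional Lindeberg condition holds in probability, then its row sums converge in distribution to $\mathcal N(0,1)$.

**Proposition 2 (Le Cam's Lemmas; van der Vaart, 1998, Lemma 6.4 and Theorem 6.6).** Suppose that $P_T'\ll P_T$ and that $(U_T,dP_T'/dP_T)$ converges in distribution under $P_T$ to $(U,\Lambda)$, with $\mathbb E\Lambda=1$. Then $P_T'$ is contiguous to $P_T$, and under $P_T'$ the law of $U_T$ converges to $B\mapsto\mathbb E[\Lambda\mathbf 1_B(U)]$.

Define $W(\pi,q)=\langle\pi e^2v^*/q^2\rangle+S$. It is affine in $\pi$, and $W(q,q)=V(q)$.

**Lemma 1.** Under Assumption 2, consider functions between $e/\kappa$ and $2$. On this set, $V\asymp1$, $V$ is Lipschitz for the norm $\langle|\cdot|\rangle$, $V^{-1/2}$ is concave, and

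$$V(q)^2\le V(\pi)\,W(\pi,q). \tag{8}$$

Moreover, $\langle e^3v^*\rangle\gtrsim1$.

*Proof.* Hölder's inequality gives $\langle e^3v^*\rangle\ge\langle ev^*\rangle^3/\langle v^*\rangle^2\gtrsim1$. Hence $V\ge\langle e^3v^*\rangle/2\gtrsim1$. The upper bound and the Lipschitz property follow from $e/\pi\le\kappa$ and $v^*\lesssim1$.

Inequality (8) is the Cauchy–Schwarz inequality. If $q=\sum_ia_i\pi_i$ is a convex combination, it gives $\sum_ia_i/V(\pi_i)\le W(q,q)/V(q)^2=1/V(q)$. So $1/V$ is concave, and so is its square root. ∎

## B Proof of Theorem 1

Sums over $j$ run from $1$ to $n$. We have $J=\epsilon^{-4}$, $L\ge J^3$, and $n/J=1-O(\sqrt\epsilon)$. Take $T$ so large that $\epsilon\le1/2$ and $\log J\ge\kappa$.

Since $\hat\nu_j\ge\epsilon$, we have $s_j\ge\epsilon$ and $\epsilon^2c_j\le1/2$. Both updates in (5) are therefore convex combinations, and $\epsilon\le q_j\le2$ always. Let $\mathcal O$ be the event in Assumption 1. By (3), $\sum_{t\in B_j}\pi_t\omega_t=\min\{Le,L\bar\pi_j\log J\}$. So on $\mathcal O$, almost everywhere,

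$$q_j\ge e/\kappa+\epsilon,\qquad \sum_{t\in B_j}\pi_t\omega_t=Le, \tag{9}$$

where the second identity holds in every window.

### Step 1: The Variance Estimates

For $t\in B_j$, define

$$\mu_t=\mathbb E_{t-1}\psi_t=\langle\pi_te(f^*-\hat f)/q_j\rangle+\langle e\hat f\rangle,\qquad \xi_t=\psi_t-\mu_t,\qquad \nu_j=\frac1L\sum_{t\in B_j}\mathbb E_{t-1}\xi_t^2 .$$

On $\mathcal O$ we have $\nu_j\lesssim1$, because $e/q_j\le\kappa$. Conditioning on $Z_t$ also gives

$$\nu_j\ge\langle\bar\pi_je^2v^*/q_j^2\rangle\ge\langle e^3v^*\rangle/(4\kappa)\gtrsim1 .$$

Whether or not $\mathcal O$ holds, $\mathbb E_{t-1}\xi_t^4\lesssim\epsilon^{-4}=J$. By orthogonality of martingale differences, $R_j=L^{-1}\sum_{t\in B_j}\xi_t^2-\nu_j$ satisfies $\mathbb ER_j^2\lesssim J/L$.

Let $\rho_t$ be the average defining $\hat\mu_t$, with the $i$th summand centered at its conditional mean given $\Omega_{i-1}$. In the same way, $\mathbb E\rho_t^2\lesssim(\log J)^2\epsilon^{-2}/L\lesssim J/L$. On $\mathcal O$, (9) shows that these conditional means average to $\mu_t$, so $\hat\mu_t-\mu_t=\rho_t$.

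Summing over $j$ and using Markov's inequality,

$$\max_j\Big(R_j^2+\frac1L\sum_{t\in B_j}\rho_t^2\Big)=O_p(J^2/L)=O_p(\epsilon^4).$$

Since $\psi_t-\hat\mu_t=\xi_t-\rho_t$ on $\mathcal O$, the Cauchy–Schwarz inequality yields $\max_j|\hat\nu_j-\nu_j|=O_p(\epsilon)$.

Hence there is an event $\mathcal G\subset\mathcal O$, of probability tending to one, on which $\hat\nu_j$, $s_j$, and $c_j$ are all $\asymp1$. On it, $|s_{j+1}-s_j|\lesssim\epsilon$. All pathwise bounds in the rest of Appendices B and C are on $\mathcal G$.

Let $\phi_j$ be any random sequence with $|\phi_j|\lesssim1$ and $|\phi_{j+1}-\phi_j|\lesssim\epsilon$. Summation by parts gives $\sum_j\phi_j(\hat\nu_{j-1}-\hat\nu_j)=O(1+\epsilon J)$. Therefore

$$\sum_j\phi_j(\hat\nu_{j-1}-\nu_j)=O_p(\epsilon J). \tag{10}$$

### Step 2: The Total Conditional Variance

By (5),

$$\log s_{j+1}-\log s_j=\epsilon(c_j^2\hat\nu_{j-1}-1)+O(\epsilon^2).$$

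The left side sums to $O(1)$. Divide the sum by $\epsilon$ and apply (10) with $\phi_j=c_j^2$. This gives

$$\sum_jc_j^2\nu_j=n+O_p(\epsilon J). \tag{11}$$

### Step 3: The Size of $d$

Fix $(a,x)$ at which (9) holds. Put

$$u_j=\frac{q_{j+1}}{q_j}-1=\epsilon^2c_j\Big(\frac{\bar\pi_j+\epsilon}{q_j}-1\Big),\qquad U=\sum_ju_j .$$

We have $|u_j|\lesssim\epsilon$ and $u_j\ge-\epsilon^2c_j\ge-1/2$. In particular, $\sum_j|u_j|\le U+2\epsilon^2\sum_jc_j$. Since $0\le u-\log(1+u)\le u^2$ for $u\ge-1/2$,

$$|U|\le\Big|\log\frac{q_{n+1}}{q_1}\Big|+\sum_ju_j^2\le\log\frac2\epsilon+O(\epsilon)\,(|U|+\epsilon^2J).$$

For large $T$, the term $O(\epsilon)|U|$ can be absorbed on the left. As $\epsilon^3J=1/\epsilon$, we get $|U|\lesssim\epsilon^3J$.

Now $d=-U/\epsilon^2+\epsilon\sum_jc_j/q_j$, so (9) gives $|d|\lesssim\epsilon J/(e+\epsilon)$. Using $4e\epsilon\le(e+\epsilon)^2$, we obtain

$$\langle ed^2\rangle\lesssim\epsilon J^2. \tag{12}$$

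### Step 4: The Central Limit Theorem

Let $D_t$ be the contribution of period $t$ to the numerator of $\widehat R$, minus its conditional mean given $\Omega_{t-1}$. These are square-integrable martingale differences. The function $d$ is known before the last $k$ windows begin. On $\mathcal O$, (9) and the definition of $d$ show that the conditional means sum to

$$L\sum_jc_j\Big\{\big\langle\bar\pi_je(f^*-\hat f)/q_j\big\rangle+\langle e\hat f\rangle\Big\}+L\langle ed(f^*-\hat f)\rangle=L\theta_0\sum_jc_j .$$

Consequently, on $\mathcal O$,

$$\frac{\sqrt T(\widehat R-\theta_0)}{\hat\sigma}=\frac Jn\cdot\frac1{\sqrt T}\sum_tD_t .$$

Over windows $1,\dots,n$, the conditional variances of $D_t/\sqrt T$ sum to $1+o_p(1)$ by (11). Their conditional fourth moments sum to $O(1/T)$ on $\mathcal G$. Over the last $k$ windows, by (9) and (12), the conditional variances sum to at most a constant times

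$$\frac1{Tk^2}\sum_t\langle\pi_t\omega_t^2d^2\rangle\le\frac{L\log J}{Tk}\langle ed^2\rangle\lesssim\sqrt\epsilon\,\log J\to0 .$$

Both parts satisfy the conditional Lindeberg condition. Proposition 1 completes the proof. ∎

## C Proof of Theorem 2

Here $\Delta=\sqrt\epsilon+\|\hat f-f^*\|$. Put $I_j=V(q_j)$ and $W_j=W(\bar\pi_j+\epsilon,q_j)$. Then $I_j\asymp1$ and $W_j\lesssim1$.

With $f^*$ in place of $\hat f$, the conditional variance of $\psi_t$ would be $W(\pi_t,q_j)$. This replacement changes $\psi_t$ by a variable whose conditional second moment is $O(\|\hat f-f^*\|^2)$. Adding $\epsilon$ to the first argument of $W$ changes it by $O(\epsilon)$. Hence

$$\max_j|\nu_j-W_j|\lesssim\Delta. \tag{13}$$

### Step 1: Telescoping $\log I_j$

Write $1/q_{j+1}=q_j^{-1}\{1-u_j+u_j^2/(1+u_j)\}$. The linear term is

$$\langle e^2v^*u_j/q_j\rangle=\epsilon^2c_j(W_j-I_j).$$

Since $u_j^2\lesssim\epsilon^4/q_j^2$, $e/q_j\le\kappa$, and $q_j\ge\epsilon$, we have $\langle e^2v^*u_j^2/q_j\rangle\lesssim\epsilon^3$. Thus

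$$I_{j+1}-I_j=\epsilon^2c_j(I_j-W_j)+O(\epsilon^3).$$

In particular, $|I_{j+1}-I_j|\lesssim\epsilon^2$ and

$$\log I_{j+1}-\log I_j=\epsilon^2c_j(1-W_j/I_j)+O(\epsilon^3).$$

Sum over $j$, divide by $\epsilon^2$, and use $\epsilon^{-2}\le\epsilon J$:

$$\sum_j\frac{c_jW_j}{I_j}=\sum_jc_j+O(\epsilon J). \tag{14}$$

### Step 2: Telescoping $\sqrt{s_j}$

By (5),

$$\sqrt{s_{j+1}}-\sqrt{s_j}=\frac\epsilon2\Big(c_j\hat\nu_{j-1}-\frac1{c_j}\Big)+O(\epsilon^2).$$

The increments of $I_j$ are $O(\epsilon^2)$, so summation by parts gives $\sum_j(\sqrt{s_{j+1}}-\sqrt{s_j})/I_j=O(1+\epsilon^2J)$. Therefore

$$\sum_j\frac1{c_jI_j}=\sum_j\frac{c_j\hat\nu_{j-1}}{I_j}+O(\epsilon J)=\sum_jc_j+O_p(\Delta J). \tag{15}$$

The last equality uses (10) with $\phi_j=c_j/I_j$, then (13) and (14).

### Step 3: The Upper Bound

By (8) and the inequality of arithmetic and geometric means,

$$V(\bar\pi_j)^{-1/2}\le\frac{\sqrt{W_j}}{I_j}\le\frac12\Big(\frac{c_jW_j}{I_j}+\frac1{c_jI_j}\Big).$$

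Sum over $j$ and apply (14) and (15). The $k+1$ omitted windows contribute $O(\sqrt\epsilon J)$. Hence $1/\sigma_{[J]}\le1/\hat\sigma+O_p(\Delta)$. Both $\sigma_{[J]}$ and $\hat\sigma$ are $\asymp1$, so the upper bound follows.

### Step 4: The Lower Bound

Let $\pi^\circ=n^{-1}\sum_j\bar\pi_j$. Multiply the identity $\sum_jc_j=\sum_jc_j\bar\pi_j/q_j+d$ by $e^2v^*/\pi^\circ$, integrate, and add $S\sum_jc_j$:

$$V(\pi^\circ)\sum_jc_j=\sum_jc_j\Big\{\Big\langle\frac{\bar\pi_je^2v^*}{q_j\pi^\circ}\Big\rangle+S\Big\}+\Big\langle\frac{d\,e^2v^*}{\pi^\circ}\Big\rangle .$$

We have $\sum_jW(\bar\pi_j,\pi^\circ)=nV(\pi^\circ)$. By the Cauchy–Schwarz inequality, the first term on the right is therefore at most $(\sum_jc_j^2W_j)^{1/2}\{nV(\pi^\circ)\}^{1/2}$. By (11) and (13), $\sum_jc_j^2W_j=n+O_p(\Delta J)$. By (12), the second term is $O(\langle e|d|\rangle)=O(\sqrt\epsilon J)$.

It follows that $V(\pi^\circ)^{1/2}\le\hat\sigma+O_p(\Delta)$. Finally, Lemma 1 gives $|V(\pi^\circ)-V(\bar\pi)|\lesssim\sqrt\epsilon$. ∎

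## D Proof of Theorem 3

Let $U_T=\sqrt T(\hat\theta_T-\theta_0)$, where $\theta_0$ is the value under $P$. Define the bounded scores and their stabilized sums

$$\varphi_{l,t}=\frac{e(Z_t)}{\pi^{(l)}(Z_t)}\{Y_t-f^*(Z_t)\}+m_{f^*}(X_t)-\theta_0,\qquad
N_{m,T}=\frac1{\sqrt T}\sum_{\tau=1}^M\ \sum_{t_{\tau-1}<t\le t_\tau}\frac{\varphi_{\tau\wedge m,t}}{\sigma_{\tau\wedge m}} .$$

We prove by induction on $m$ that, under $(P,\mathcal S_m)$,

$$U_T-N_{m,T}/\lambda_m\xrightarrow{\mathrm p}0,\qquad H_T\xrightarrow{\mathrm p}\zeta/\lambda_m. \tag{16}$$

### Step 1: A Local Experiment

Fix $m$. For $h\in\mathbb R$ and large $T$, define an environment $P_h$ by multiplying $p(x)$ and $p(y\mid a,x)$, respectively, by

$$1+\frac{h\{m_{f^*}(x)-\theta_0\}}{\sigma_m^2\sqrt T}\qquad\text{and}\qquad 1+\frac{h\,e(a\mid x)\{y-f^*(a,x)\}}{\sigma_m^2\sqrt T\,\pi^{(m)}(a\mid x)} .$$

These environments are covered by honesty, and their policy value is $\theta_0+\{h+o(1)\}/\sqrt T$.

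Under $P$ and any of the schedules, the observations are independent and every $\varphi_{l,t}$ has mean zero. The two parts of $\varphi_{m,t}$ are bounded and uncorrelated. A Taylor expansion therefore shows that the log likelihood ratio of $P_h$ to $P$ equals $h\sigma_m^{-2}T^{-1/2}\sum_t\varphi_{m,t}$, minus half its limiting variance, plus $o_p(1)$. So Proposition 2 applies.

On a stage whose average policy tends to $\pi^{(l)}$, the average covariance of $\varphi_{l,t}$ and $\varphi_{m,t}$ tends to $\sigma_m^2$. If that stage has fraction $r$, then under $P_h$ the sum over it satisfies

$$T^{-1/2}\sum_t\varphi_{l,t}/\sigma_l\xrightarrow{\mathrm d}\mathcal N(rh/\sigma_l,\ r). \tag{17}$$

Write $N_{m,T}=G_T+F_T$, where $G_T$ collects the periods $t\le t_{m-1}$. Put

$$Q_T=\frac1{\sigma_m^2\sqrt T}\sum_{t\le t_{m-1}}\varphi_{m,t},\qquad \bar r=\sum_{\tau\ge m}r_\tau,\qquad \lambda'=\sum_{\tau<m}\frac{r_\tau}{\sigma_\tau}.$$

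Thus $\lambda_m=\lambda'+\bar r/\sigma_m$.

Every subsequence has a further subsequence along which, under $(P,\mathcal S_m)$,

$$(G_T,Q_T,F_T,U_T,H_T)\xrightarrow{\mathrm d}(G,Q,F,U,H),$$

with $U\in[-\infty,\infty]$ and $0\le H\le\zeta/\lambda_m$. Here $F\sim\mathcal N(0,\bar r)$ is independent of the Gaussian vector $(G,Q)$. To prove (16), it suffices to show that $U=(G+F)/\lambda_m$ and $H=\zeta/\lambda_m$ almost surely.

By Proposition 2, the limit under $P_h$ has density $\exp\{hQ-h^2\mathrm{Var}(Q)/2\}\,\ell_h(F)$ with respect to this law, where

$$\ell_h(F)=\exp\{hF/\sigma_m-h^2\bar r/(2\sigma_m^2)\}.$$

Write $\mathbb E_h$ for expectation under that limit. Using a regular conditional law given $(G,Q)$, define the conditional coverages

$$a_h=\mathbb E_0\big[\ell_h(F)\mathbf 1\{|U-h|\le H\}\mid G,Q\big],\qquad
a_h^*=\mathbb E_0\big[\ell_h(F)\mathbf 1\{|G+F-\lambda_mh|\le\zeta\}\mid G,Q\big].$$

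For an independent standard normal $N$, we have $a_h^*=\mathbb P(|G-\lambda'h+\sqrt{\bar r}N|\le\zeta\mid G)$. By (17), $G\sim\mathcal N(\lambda'h,1-\bar r)$ under $\mathbb E_h$. Hence $\mathbb E_ha_h^*=1-\alpha$.

### Step 2: Honesty Bounds the Conditional Coverage

We claim that, for each $h$,

$$a_h\ge a_h^*\quad\text{almost surely}. \tag{18}$$

For $m=1$, we have $G=Q=0$ and $a_h^*=1-\alpha$. The claim follows from honesty and the portmanteau theorem for closed sets.

For $m\ge2$, take any continuous $\chi:\mathbb R^2\to[0,1]$. Consider the algorithm that, at time $t_{m-1}$, continues with $\mathcal S_m$ with probability $\chi(G_T,Q_T)$ and otherwise continues with $\mathcal S_{m-1}$. The interval sees only the log. Its coverage under $P_h$ is therefore

$$\mathbb E_{P_h,\mathcal S_m}\big[\chi\,\mathbf 1\{\text{cover}\}\big]+\mathbb E_{P_h,\mathcal S_{m-1}}\big[(1-\chi)\,\mathbf 1\{\text{cover}\}\big].$$

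By the portmanteau theorem, the upper limit of the first term is at most $\mathbb E_h[\chi a_h]$.

For the second term, the induction hypothesis and contiguity reduce the coverage event to $|N_{m-1,T}-\lambda_{m-1}h|\le\zeta+o_p(1)$. The variable $N_{m-1,T}-G_T$ is independent of $(G_T,Q_T)$. By (17), it tends to $\mathcal N(\bar rh/\sigma_{m-1},\bar r)$. Since $\lambda_{m-1}=\lambda'+\bar r/\sigma_{m-1}$, the second term tends to $\mathbb E_h[(1-\chi)a_h^*]$.

Honesty and $\mathbb E_ha_h^*=1-\alpha$ now give $\mathbb E_h[\chi(a_h-a_h^*)]\ge0$. Continuous functions into $[0,1]$ approximate indicators in $L^1$, and the limit laws for different $h$ are equivalent. This proves (18).

### Step 3: The Case $m\ge2$

Multiply (18) by $\exp\{hG/\sigma_m-h^2\lambda'/(2\sigma_m)\}$, which is integrable in $h$ because $\lambda'>0$. Integrating over $h$ and using Fubini's theorem gives

$$\mathbb E_0\Big[\int_{|h-U|\le H}g(h)\,dh-\int_{|h-(G+F)/\lambda_m|\le\zeta/\lambda_m}g(h)\,dh\ \Big|\ G,Q\Big]\ge0,$$

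where $g(h)=\exp\{h(G+F)/\sigma_m-h^2\lambda_m/(2\sigma_m)\}$.

The function $g$ is proportional to a normal density centered at $(G+F)/\lambda_m$. Among intervals of half-length at most $\zeta/\lambda_m$, the second interval is therefore the unique maximizer of its integral. The difference inside the expectation is thus nonpositive, so it vanishes almost surely. Hence the two intervals coincide, as required.

### Step 4: The Case $m=1$

Rescale the rewards so that $\sigma_1=1$. Then $\lambda_1=1$ and $F\sim\mathcal N(h,1)$ under $\mathbb E_h$. Give $h$ the prior $\mathcal N(0,1/b)$, with $0<b\le1$. Its posterior given $(F,U,H)$ is

$$\Pi_b=\mathcal N\Big(\frac F{1+b},\ \frac1{1+b}\Big).$$

With $\Phi$ the standard normal distribution function, put

$$\Gamma_b=2\Phi(\zeta\sqrt{1+b})-1-\Pi_b([U-H,U+H]).$$

Since $H\le\zeta$, we have $\Gamma_b\ge0$. By (18), the mean of $\Gamma_b$ under the prior mixture is at most $2\Phi(\zeta\sqrt{1+b})-2\Phi(\zeta)$, which is at most a constant times $b$.

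With respect to the law at $h=0$, the mixture has density

$$\sqrt{\frac b{1+b}}\,\exp\Big\{\frac{F^2}{2(1+b)}\Big\}\ \ge\ \sqrt{b/2}.$$

Hence $\mathbb E_0\Gamma_b\to0$ as $b\downarrow0$. By bounded convergence, $\Gamma_0=0$ almost surely, where $\Pi_0=\mathcal N(F,1)$. This forces $U=F$ and $H=\zeta$. The base case is proved, and the induction is complete. ∎
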